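# Collapse or Escape: The Strong-Guidance Limit of Classifier-Free Guidance for Generic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) loses diversity as its weight grows, but its limiting behavior has been identified only for specially structured targets. We describe this limit for generic data in any dimension. The conditional and unconditional laws may be any Gaussian mixtures, including any bounded data at a positive noise level. After an arbitrarily small random perturbation, with probability one, either every trajectory becomes unbounded or **every seed converges to the same point**. The second alternative holds whenever remote inputs count as evidence against the condition, as they do in the multimodal model of Jin, Shi and Gu. We construct the limit point for both the deterministic and the stochastic sampler. For the deterministic sampler, samples approach each other exponentially fast, and we compute the exact rate at which volume is lost. Competing modes can vanish doubly exponentially fast. The surviving mode can be the lighter one, and it can be less aligned with the condition than most unguided samples. Ramping the weight up only slows the collapse, whereas a guidance-free initial interval can keep several modes alive.

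## 1 Introduction

Conditional diffusion models are usually sampled with Classifier-Free Guidance (Ho & Salimans, 2022), which extrapolates from the unconditional score past the conditional one. Large weights cause two familiar failures: samples become alike, and their norms grow. A theory of guidance should say whether these failures are unavoidable, how quickly they set in, and which samples remain.

Existing results are of two kinds. Some hold for general data but do not locate the output (Li & Jiao, 2025; Jiang & Ma, 2026). Others describe the output in special models (Wu et al., 2024; Chidambaram et al., 2024; Bradley & Nakkiran, 2024). For multimodal conditionals, Jin, Shi & Gu (2026) proposed a stage-wise account of diversity loss. They proved local statements about each stage, which leave the final mass of each mode undetermined. Pfrommer et al. (2026) solved a mixture model with equal covariances and found that its collapse is bounded. Appendix A discusses these works further.

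We follow the strongly guided sampler from noise to data without assuming symmetry, separation, or a Gaussian unconditional law. In a short *Selection* stage, the sampler forgets its seed and moves to one local maximum of the noisy classifier. In the *Tracking* stage, it follows this maximum and jumps to another whenever the current one disappears. Diversity could survive if the path landed on a saddle. Our main technical result is that this has probability zero under small perturbations of the data.

**Contributions.** (i) We prove that generic data either collapse to one point or have unbounded trajectories, and that a tail condition forces collapse (Theorems 3.3 and 3.4). (ii) We obtain rates for the loss of local and global diversity (Theorems 3.4 and 3.5). (iii) We show that strong guidance need not favor the dominant mode or improve alignment, and we determine what schedules can change (Section 4).

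## 2 Preliminary

### 2.1 Diffusion Model

Let $p$ be the data law on $\mathbb R^d$ given a condition $y$, and let $q$ be the unconditional law. The noising process is $x_t=(1-t)x_0+t\epsilon$ with $\epsilon\sim\mathcal N(0,I_d)$. We use the coordinates of Föllmer (1985),

$$r=\frac{(1-t)^2}{(1-t)^2+t^2},\qquad \theta=\frac{(1-t)\,x_t}{(1-t)^2+t^2}.$$

Sampling runs from $r=0$ (noise) to $r=1$, where $\theta=x_0$. Define

$$P(\theta,r)=\int\frac{p(x)}{\mathcal N(x;0,I_d)}\,\mathcal N\big(x;\theta,(1-r)I_d\big)\,dx,$$

define $Q$ from $q$ in the same way, and set $F=\log(P/Q)$. Then $F=\log\big(p(y\mid x_t)/p(y)\big)$, so $F$ measures alignment with the condition. At the two ends,

$$F(\theta,0)=\log\mathbb E_pe^{\theta\cdot x}-\log\mathbb E_qe^{\theta\cdot x},\qquad F(x,1)=\log\frac{p(x)}{q(x)}.$$

Gradients, Hessians and Laplacians are taken in $\theta$.

### 2.2 Classifier-Free Guidance

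Write the guidance scale as $\omega(r)=1+w\,s(r)$, with strength $w$ and schedule $s$. By Lemma B.1, the guided probability flow ODE (DDIM) is

$$\frac{d\theta_r}{dr}=\frac{\theta_r}{2r}+\frac12\nabla\log P+\frac{w\,s(r)}2\nabla F,\qquad \lim_{r\to0}\frac{\theta_r}{\sqrt r}=Z\sim\mathcal N(0,I_d),\tag{1}$$

and the guided reverse SDE (DDPM) is

$$d\theta_r=\big(\nabla\log P+w\,s(r)\nabla F\big)\,dr+dB_r,\qquad\theta_0=0.\tag{2}$$

The *seed* is $Z$ in (1) and the Brownian path in (2). The output is $X_w=\theta_1$.

## 3 Stage-wise Behavior of Strong Guidance

We fix the data and let $w\to\infty$.

**Assumption 3.1.**

**(A1) Data.** Each of $p$ and $q$ is a mixture of Gaussians $\mathcal N(\mu,\Sigma)$ whose mixing measure has compact support in $\mathbb R^d\times\{\Sigma\succ0\}$. This covers all finite Gaussian mixtures. It also covers any bounded data when sampling stops at a positive noise level.

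**(A2) Schedule.** The function $s$ is measurable, bounded, and positive on $(0,1)$. As $r\to0$, $s(r)\sim c\,r^\beta$ for some $c>0$ and $\beta\ge0$. We put $\lambda=1/(2+2\beta)$ for the ODE and $\lambda=0$ for the SDE.

Some statements also use the *tail condition*

$$\limsup_{|x|\to\infty}\frac{p(x)}{q(x)}<1,\qquad\text{that is,}\qquad\limsup_{|x|\to\infty}p(y\mid x)<p(y).\tag{T}$$

It holds, for example, once $q$ contains any positive amount of a sufficiently wide Gaussian. It also holds in the model

$$q=\mathcal N(0,I_d),\qquad p=\nu*\mathcal N(0,\sigma^2I_d),\qquad\delta:=1-\sigma^2\in(0,1),\tag{G}$$

where $\nu$ has compact support. Jin, Shi & Gu (2026) study (G) with finitely supported $\nu$.

### 3.1 First Stage: Peak Selection

A *peak* at time $r$ is a critical point of $F(\cdot,r)$ with negative definite Hessian.

Let $S(r)=\int_0^rs$. The *fast time* is $u=wS(r)$ for the ODE and $u=2wS(r)$ for the SDE. Put

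$$n_w=1/S^{-1}(1/w)\asymp w^{1/(1+\beta)}.$$

For constant guidance $s\equiv1$, we have $n_w=w$. For $\xi\in\mathbb R^d$, let $\vartheta_\xi$ solve

$$\frac{d\vartheta}{du}=\frac{\lambda\vartheta}u+\frac12\nabla F(\vartheta,0),\qquad\lim_{u\to0}u^{-\lambda}\vartheta(u)=\xi.\tag{3}$$

We call $\vartheta_0$ the *selection orbit*.

**Proposition 3.2 (The seed is forgotten).**

(a) *If $w\to\infty$ and $Z/\sqrt{n_w}\to\xi$, the solution of (1) converges to $\vartheta_\xi$ uniformly on bounded intervals of fast time. For a fixed Brownian path, the solution of (2) converges to $\vartheta_0$ in the same sense.*

(b) *For each peak $m$ at time $0$, the set $\mathcal B_m=\{\xi:\vartheta_\xi(u)\to m\}$ is open and nonempty.*

(c) *$F(\vartheta_0(u),0)\ge0$ for all $u$. If $\vartheta_0$ is bounded, all its limit points are critical points of $F(\cdot,0)$.*

**Interpretation.** Guidance divides the seed by $\sqrt{n_w}$. All typical seeds therefore follow one orbit, and they do so while $r$ is still close to zero.

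### 3.2 Second Stage: Tracking and Jumps

By the implicit function theorem, a peak continues to a smooth *branch* of peaks $m(r)$. A critical point $a$ at time $\bar r$ is a *fold* if its Hessian is negative semidefinite, its kernel is spanned by one unit vector $v$, and

$$\partial_v^3F(a,\bar r)\ne0,\qquad\partial_r\partial_vF(a,\bar r)\ne0.\tag{4}$$

The *frozen flow* at time $\bar r$ is $d\theta/du=\frac12\nabla F(\theta,\bar r)$. Exactly one nonconstant orbit of this flow tends to $a$ as $u\to-\infty$. We call it the *outgoing orbit*.

The *continuation* of a peak is built as follows. Follow its branch. If the branch ends in a fold at a time $\bar r<1$, follow the outgoing orbit. If that orbit converges to a peak, repeat from there, and call $\bar r$ a jump time. The continuation is *regular* if it reaches a peak at time $1$ after finitely many jumps.

The *ascent path* consists of the selection orbit and, if that orbit converges to a peak $m(0)$, the continuation of $m(0)$. We call the pair $(p,q)$

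- **regular** if $m(0)$ exists and has a regular continuation $m(r)$, in which case we set $x^\star=m(1)$;
- **escaping** if the ascent path is unbounded.

These notions depend on the sampler and the schedule only through $\lambda$. Some pairs, such as $p=q$, are of neither type. The next theorem shows that such pairs are exceptional.

**Theorem 3.3 (Generic data are regular or escaping).** *Fix any $p,q$ satisfying (A1), any $\lambda\in[0,\frac12]$, and any $\varepsilon,\sigma>0$. Let $z_1,z_2,\dots$ be a dense sequence in some ball, let $\alpha_1,\alpha_2,\dots$ be independent and uniform on $[0,1]$, and put*

$$p_\alpha\ \propto\ p+\varepsilon\sum_{j\ge1}2^{-j}\alpha_j\,\mathcal N(z_j,\sigma^2I_d).$$

(a) *With probability one, $(p_\alpha,q)$ is regular or escaping.*

(b) *Suppose (T) holds and $\sigma^2$ is below all covariance eigenvalues of the components of $q$. Then with probability one, $(p_\alpha,q)$ is regular.*

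(c) *Regularity is an open condition under weak convergence of mixing measures supported in a fixed compact set.*

**Interpretation.** The starting pair is arbitrary, and $p_\alpha$ is within $\varepsilon$ of $p$ in total variation. In (G), we may take $\sigma$ to be the model's own width, so that $p_\alpha$ stays in the model. Truncating the series and using (c) then shows that regular mixtures are open and dense among the finite mixtures of (G) with means in a fixed ball.

### 3.3 Outcome: Collapse

For a regular pair, define

$$\kappa=-\frac12\int_0^1s(r)\operatorname{eig}_{\max}\nabla^2F(m(r),r)\,dr,\qquad\mathcal E=-\frac12\int_0^1s(r)\,\Delta F(m(r),r)\,dr,$$

and $\mathcal I=\inf\{|\xi|^2/2:\xi\notin\mathcal B_{m(0)}\}$. All three are positive, and $\mathcal I$ may be infinite.

**Theorem 3.4 (Collapse to one point).**

(a) *Fix a seed for either sampler and let $w\to\infty$. If $(p,q)$ is regular, then $\theta_r\to m(r)$ for every $r\in(0,1]$ that is not a jump time. In particular,*

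$$X_w\to x^\star.$$

*If $(p,q)$ is escaping, then $\sup_r|\theta_r|\to\infty$.*

(b) *Let $(p,q)$ be regular, use the ODE, and fix $0<\mathcal I'<\mathcal I$. Uniformly over $|Z|^2\le2\mathcal I'n_w$,*

$$X_w(Z)\to x^\star,\qquad|X_w(Z)-X_w(0)|\le e^{-(\kappa-o(1))w},\qquad\det DX_w(Z)=e^{-(\mathcal E+o(1))w}.$$

*The remaining seeds have probability $e^{-(\mathcal I'+o(1))n_w}$.*

(c) *In the setting of (b), the density $\rho_w$ of $X_w$ satisfies $w^{-1}\log\rho_w(X_w)\to\mathcal E$ for every seed. In (G), the differential entropy of $X_w$ is $-(\mathcal E+o(1))w$. In general, with the derivative taken between jump times,*

$$\mathcal E=\int_0^1s(r)\,\frac d{dr}F(m(r),r)\,dr.\tag{5}$$

**Interpretation.** Identity (5) relates diversity to alignment exactly. For constant guidance it reads

$$\mathcal E=\log\frac{p(y\mid x^\star)}{p(y)}-F(m(0),0)-\sum_{\text{jumps}}(\text{increase of }F).$$

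Thus the log-volume lost per unit of guidance equals the alignment gained along the branches of peaks.

The next result measures how quickly the other modes disappear.

**Theorem 3.5 (Extinction rates).** *Let $(p,q)$ be regular and use the ODE. Let $U$ be a Borel set with nonempty interior whose closure does not contain $x^\star$.*

(a) *If some peak at time $0$ has a regular continuation ending in the interior of $U$, then*
$$\Pr(X_w\in U)=\exp\big(-\Theta(w^{1/(1+\beta)})\big).$$

(b) *In (G), if $F(\cdot,0)$ has only one critical point, then*
$$\Pr(X_w\in U)=\exp\big(-e^{\Theta(w)}\big).$$

**Interpretation.** In (G), the tilted law $p^\omega q^{1-\omega}$ gives every ball a probability of at least $e^{-O(w)}$. Part (b) shows that CFG can remove modes far faster than this common heuristic predicts.

### 3.4 Summary across stages

The first stage sends almost all seeds to one peak, which removes global diversity. The second stage contracts them whenever guidance is on, which removes local diversity. For generic data, the only other possibility is unbounded norm growth, and (T) rules it out.

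## 4 Examples and Implications

### 4.1 Worked examples

The two-mode model of Jin, Shi & Gu (2026) needs no perturbation.

**Corollary 4.1 (Two modes).** *In (G), let $\nu$ have weights $0<\pi_1<\pi_2$ at distinct means with $|\mu_1|=|\mu_2|$. Put*

$$k=\frac{|\mu_2-\mu_1|^2}{4\delta},\qquad b=\frac12\log\frac{\pi_2}{\pi_1},\qquad b_c=\sqrt{k(k-1)}-\operatorname{arcosh}\sqrt k,$$

*with $b_c=0$ if $k\le1$. The pair is regular, and the ODE output satisfies*

$$\Pr\big(X_w\text{ is closer to }\mu_1\text{ than to }\mu_2\big)=\begin{cases}\exp(-\Theta(w^{1/(1+\beta)})),&b<b_c,\\ \exp(-e^{\Theta(w)}),&b>b_c.\end{cases}$$

Without equal norms, the heavier mode need not win.

**Proposition 4.2 (The wrong mode can win).** *In (G) with $d=N+1$, let $e_0,\dots,e_N$ be orthonormal. Give weight $\pi_0\in(0,1)$ to $\mu_0=Le_0$, and weight $(1-\pi_0)/N$ to each $\mu_i=ALe_i$ for $1\le i\le N$. Assume $0<A^2<N\pi_0$. For large $L$ the pair is regular, and as $L\to\infty$,*

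$$x^\star=\mu_0/\delta+o(1),\qquad F(x^\star,1)=L^2/(2\delta)+O(1).$$

*An unguided sample $x\sim p$ satisfies $F(x,1)\ge(1-o(1))A^2L^2/2$ with probability at least $1-\pi_0-o(1)$.*

With $N=1$, a mode of arbitrarily small weight takes all the mass. With $A^2>1/\delta$ and $N$ large, strong guidance gives a *lower* value of $p(y\mid x)$ than almost a $1-\pi_0$ fraction of unguided samples.

The last example shows what escape can look like.

**Proposition 4.3 (Separable classes).** *Let $q=\pi p+(1-\pi)\tilde p$ with $0<\pi<1$, where $p$ and $\tilde p$ are finite mixtures of Gaussians with covariance $I_d$. Suppose a hyperplane strictly separates the means of $p$ from those of $\tilde p$. For the ODE with $s\equiv1$, there is a vector $c\ne0$ such that $X_w/\sqrt w\to c$ for every seed.*

Here the norm diverges, and the direction of the sample still collapses.

### 4.2 Methodological implications

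On a uniform time grid, the triangular schedule of Jin, Shi & Gu (2026) has $s\propto\min(t,1-t)$, so $\beta=\frac12$. In the regime of Theorem 3.5(a), it raises the mass of a competing mode from $e^{-\Theta(w)}$ to $e^{-\Theta(w^{2/3})}$. It still satisfies (A2), so it does not prevent collapse. Switching guidance off at the start has a different effect.

**Corollary 4.4 (Interval guidance).** *Replace (A2) by the assumption that $s$ is bounded, positive on $(r_0,r_1)$, and zero elsewhere, with $0<r_0<r_1\le1$. In the setting of Theorem 3.3(b), suppose that $p/q\to0$ at infinity. For almost every $\alpha$, the law of the ODE output converges to a mixture of point masses indexed by the peaks at time $r_0$. The weight of a peak is the positive probability that the unguided $\theta_{r_0}$ lies in its basin for the frozen flow.*

So interval guidance (Kynkäänniemi et al., 2024) can retain several modes at arbitrarily large weights. Variation within each mode still vanishes.

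## 5 Conclusion

For generic data, strong guidance either makes trajectories unbounded or sends every seed to one point. The ascent path decides which alternative occurs, identifies the point, and gives the rate of volume loss.

The results concern exact scores, continuous time, and the limit $w\to\infty$ with the data fixed. They give no uniform threshold on $w$. Our perturbation adds components, so we do not claim genericity for each fixed number of components. In the escaping case, we describe the output only in the setting of Proposition 4.3.

## Appendix A. Related Work

Bradley & Nakkiran (2024) solve Gaussian examples, in which the DDIM variance already decays exponentially in $w$. Wu et al. (2024) give conditions under which guidance toward one Gaussian component raises confidence and lowers entropy. Chidambaram et al. (2024) analyze strong guidance for two classes on the line. For two Gaussians they prove a lower bound $\sqrt w$ on the output, which Proposition 4.3 complements with an exact order in any dimension. Pavasovic et al. (2025) study the different limit $d\to\infty$.

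The two closest works treat multimodal conditionals. Jin, Shi & Gu (2026) introduce (G). They prove an early shift toward the mean, persistence of a basin for the weaker mode, and late contraction. Corollary 4.1 gives the mass that actually reaches the weaker mode.

Pfrommer et al. (2026) solve a model in which the means have a common radius and all Gaussians share one covariance. Their solution contains the rescaling of the seed by $\sqrt\omega$ and the role of the zero-noise sample, and Proposition 3.2 extends both observations. Their model corresponds to $\sigma=1$ in (G), where $F$ is convex and has no peaks. Our results show that the bounded collapse they find becomes complete collapse, generically, for every $\sigma<1$.

For general data, Li & Jiao (2025) show that guidance improves the average reciprocal classifier probability. Cao et al. (2026) and Liu & Zuazua (2026) study convergence to the support. Jiang & Ma (2026) express the guided density through an integral along the guided trajectory. The Laplacian in $\mathcal E$ appears in their formula, and our Lyapunov function (9) is a large-$w$ analogue of their identity. The new step here is to identify the trajectory.

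Zanini (2006) proved the description by branches and jumps for slowly varying gradient flows started at a local extremum. She assumes that degenerate points are folds and that jumps end at nondegenerate extrema. Agostiniani et al. (2013) prove that the local conditions (4) are generic, and Damon (1995) develops local Morse theory for heat flows. We also need the singular start (3) and the absence of connections to saddles, using perturbations of the data alone. For this we adapt Melnikov's method (see Palmer, 1984). Our tracking proof uses pseudo-trajectories in the style of Benaïm (1999).

## Appendix B. Proofs of Theorems and Propositions

All proofs rest on the following lemma.

**Lemma B.1.**

(a) *The guided samplers are (1) and (2).*

(b) *$P$ and $Q$ are smooth and positive near $\mathbb R^d\times[0,1]$, and $|\nabla\log P|+|\nabla\log Q|\le C(1+|\theta|)$. Moreover,*

$$\partial_rF=-\tfrac12\Delta F-\tfrac12\nabla F\cdot\nabla\log(PQ).\tag{6}$$

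(c) *If $e^c>\limsup_{|x|\to\infty}p/q$, then $\{F\ge c\}$ is compact in $\mathbb R^d\times[0,1]$.*

*Proof.* (a) Put $z=x_t/(1-t)$ and $\tau=t^2/(1-t)^2$, so that $r=1/(1+\tau)$ and $\theta=rz$. The conditional density of $z$ is $\mathcal N(z;0,(1+\tau)I_d)\,P(\theta,r)$. The guided score in $z$ is therefore

$$\hat s=-\theta+r\nabla(\log P+wsF).$$

In the time $-\tau$, the ODE has drift $\hat s/2$, and the SDE has drift $\hat s$ and unit noise. Substituting $d(-\tau)=dr/r^2$ into $d\theta=(\theta/r)\,dr+r\,dz$ gives (1) and (2). Finally, $\theta/\sqrt r\to x_1$ as $r\to0$.

(b) With $A=(1-r)I_d+r\Sigma$, the component $\mathcal N(\mu,\Sigma)$ contributes

$$(\det A)^{-1/2}\exp\Big(\tfrac12\theta^\top(\Sigma-I_d)A^{-1}\theta+\mu^\top A^{-1}\theta-\tfrac r2\,\mu^\top A^{-1}\mu\Big)\tag{7}$$

to $P$. This gives smoothness. It also shows that $\nabla\log P$ is an average of affine maps with bounded coefficients. The same holds for $Q$. Both $P$ and $Q$ are annihilated by $\partial_r+\frac12\Delta$, which gives (6).

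(c) Choose $R$ and $c'<c$ such that $p/q\le e^{c'}$ outside the ball $B_R$. This settles $r=1$. For $r<1$, $e^F$ is the mean of $p/q$ under the law proportional to $q(x)\,\mathcal N(x;\theta,(1-r)I_d)/\mathcal N(x;0,I_d)$. Compare $B_R$ with the unit ball centered at $(R+2)\theta/|\theta|$. For $|\theta|\ge R+2$, the mass of $B_R$ is at most

$$C_R\exp\Big(-\frac{(|\theta|-R)^2-(|\theta|-R-1)^2}{2(1-r)}\Big).$$

This tends to zero uniformly in $r$ as $|\theta|\to\infty$. ∎

In (G), formula (7) gives $Q=1$ and

$$\nabla F=\frac{M(\theta,r)-\delta\theta}{1-\delta r},\tag{8}$$

where $M$ is the mean of $\nu$ reweighted by $\exp\frac{\theta\cdot\mu-r|\mu|^2/2}{1-\delta r}$. In particular, $M$ and $\nabla^2F$ are bounded.

We also use three standard facts.

- **(S1)** Let a critical point $(a,\bar r)$ have a one-dimensional Hessian kernel and satisfy (4). In some neighborhood, the critical set is a smooth curve through $(a,\bar r)$. Its other points are nondegenerate and lie strictly on one side of time $\bar r$. This picture persists under small smooth perturbations, and $(a,\bar r)$ depends smoothly on parameters (Kuznetsov, 2004, Chapters 3 and 5).
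- **(S2)** A fold has exactly one outgoing orbit (Zanini, 2006, Lemma 2.5). Near the fold, this orbit lies on a center manifold. That manifold is a locally invariant curve tangent to $v$, and it can be chosen jointly $C^2$ in the curve variable and in parameters (Kuznetsov, 2004, Chapter 5).
- **(S3)** If $A(u)$ converges as $u\to\infty$ to an invertible symmetric matrix with a negative eigenvalue, then $\psi'=A(u)\psi$ has a nonzero exponentially decaying solution (Coppel, 1978, roughness theorem).

### B.1 Proof of Proposition 3.2

**Proof Sketch.** Rescaling time leaves only the guidance term and the singular drift. A Lyapunov function controls the limiting orbit.

*Proof.* With $Y=u^{-\lambda}\vartheta$, equation (3) becomes

$$Y'=\tfrac12u^{-\lambda}\nabla F(u^\lambda Y,0),\qquad Y(0)=\xi.$$

The singularity is integrable and the growth is linear. Hence solutions are unique and global, and $\xi\mapsto\vartheta_\xi(u)$ is a diffeomorphism for each $u>0$.

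(a) Let $r_w(u)$ be the time corresponding to fast time $u$, and put $a_w(u)=\sqrt{n_wr_w(u)}$. By (A2), $a_w(u)/u^\lambda\to1$ uniformly on bounded intervals. Integrating (1) gives

$$\frac{\theta(u)}{a_w(u)}=\frac Z{\sqrt{n_w}}+\frac12\int_0^u\frac{\nabla F(\theta(u'),r_w(u'))}{a_w(u')}\,du'+\frac1{2\sqrt{n_w}}\int_0^{r_w(u)}\frac{\nabla\log P}{\sqrt r}\,dr.$$

Since $r_w(u)\to0$, Gronwall's inequality gives convergence to $\vartheta_\xi$. For the SDE, the terms $\int_0^{r_w(u)}\nabla\log P\,dr$ and $B_{r_w(u)}$ tend to zero, which leaves (3) with $\lambda=0$ and $\xi=0$.

(b) Take a small ball around $m$ on which the Hessian is uniformly negative definite. For large $u$, this ball is forward invariant under (3), and every solution in it tends to $m$. Both claims now follow from the diffeomorphism property.

(c) Along $\vartheta_0$,

$$\frac d{du}\Big(F(\vartheta_0,0)-\frac{\lambda|\vartheta_0|^2}u\Big)=\frac12|\nabla F|^2+\lambda(1-2\lambda)\frac{|\vartheta_0|^2}{u^2}\ \ge\ 0.\tag{9}$$

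The bracket tends to $F(0,0)=0$ as $u\to0$, because $\vartheta_0=O(u)$. Hence $F\ge0$ along the orbit. If the orbit is bounded, then $\int|\nabla F|^2du<\infty$. The integrand is Lipschitz for $u\ge1$, so $\nabla F\to0$. ∎

### B.2 Proof of Theorem 3.3

**Proof Sketch.** The added Gaussians can move any finite set of derivatives of $F(\cdot,r)$ independently. Counting dimensions then removes all degeneracies except those satisfying (4). An orbit that ends at a saddle defines a nonzero linear functional on perturbations. Some added Gaussian is not in its kernel, and varying that weight breaks the connection.

*Proof.* Normalizing $p_\alpha$ only adds a constant to $F$. In Steps 1–4 we therefore use $P_\alpha=P+\sum_j\alpha_jG_j$, where $G_j$ is the contribution of $\varepsilon2^{-j}\mathcal N(z_j,\sigma^2I_d)$. Put $\varphi_j=\partial F/\partial\alpha_j=G_j/P_\alpha$.

**Step 1: the perturbations are rich.** Fix $\alpha$ and $r$. *If a compactly supported Schwartz distribution $T$ annihilates every $\varphi_j(\cdot,r)$, then $T=0$.*

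By (7), $\varphi_j$ is a positive multiple of $W(\theta)e^{cz_j\cdot\theta}$, where $c>0$ and the smooth function $W>0$ do not depend on $j$. The entire function $z\mapsto T(We^{cz\cdot\theta})$ vanishes on a real ball, so it vanishes identically. Thus the Fourier transform of $WT$ is zero, and $T=0$.

**Step 2: local degeneracies.** Consider the following systems, in which $v$ and $v'$ are unit vectors.

| System | Equations | Unknowns |
|---|---|---|
| $\nabla F(0,0)=0$ | $d$ | $0$ |
| $\nabla F=0$ and $\nabla^2F\,v=0$, at a prescribed time | $2d$ | $2d-1$ |
| $\nabla F=0$, $\nabla^2F\,v=0$ and $\partial_v^3F=0$ | $2d+1$ | $2d$ |
| $\nabla F=0$, $\nabla^2F\,v=0$ and $\partial_v\Delta F=0$ | $2d+1$ | $2d$ |
| two distinct critical points at one time, with kernel vectors $v,v'$ | $4d$ | $4d-1$ |

For fixed values of the unknowns, the equations of each system are linearly independent, compactly supported distributions applied to $F(\cdot,r)$. By Step 1, their derivative with respect to some finite set $J$ of coordinates of $\alpha$ is onto. This remains true on a neighborhood in $\alpha$ and the unknowns, and countably many such neighborhoods cover all cases.

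In one such neighborhood, fix the coordinates outside $J$. The solutions lie in a manifold of dimension less than $|J|$, whose projection to $\alpha_J$ is null. By Fubini's theorem, almost surely none of the systems has a solution. We use the second system at times $0$ and $1$, and call the resulting event $\Omega_1$.

A Hessian kernel of dimension at least two would contain a unit vector $v$ with $\partial_v\Delta F=0$. At a critical point with kernel vector $v$, equation (6) gives $\partial_r\partial_vF=-\frac12\partial_v\Delta F$. So on $\Omega_1$, every degenerate critical point satisfies the hypotheses of (S1). In particular, critical points are isolated at each time, and each compact subset of $\mathbb R^d\times[0,1]$ contains finitely many degenerate ones.

**Step 3: reduction to saddle connections.** Work on $\Omega_1$.

- If the selection orbit is bounded, it converges to a nondegenerate critical point, by Proposition 3.2(c).
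- The limit set of a bounded branch is connected and consists of critical points, so it is one point. If that point is nondegenerate, it is a peak and the branch extends. Otherwise it is a fold at a time $\bar r<1$.
- A bounded outgoing orbit converges to another critical point at the same time. That point is nondegenerate, by the last system above.
- A bounded path has finitely many jumps.

Call an orbit *bad* if it is the selection orbit or the outgoing orbit of any fold, and it converges to a nondegenerate critical point $\zeta$ that is not a peak. To prove (a), it remains to show that almost surely there is no bad orbit.

**Step 4: bad orbits have probability zero.** Let $\gamma$ be bad, and write its equation as $\gamma'=f(\gamma,u)$. The symmetric matrix $Df(\gamma(u),u)$ tends to $\frac12\nabla^2F(\zeta)$. By (S3), the adjoint equation $\psi'=-Df\,\psi$ has a nonzero solution that decays exponentially as $u\to+\infty$.

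We first describe $\psi$ at the initial end of the orbit.

- For the selection orbit, $u^\lambda\psi$ solves a linear equation with bounded coefficients. Hence $\psi(u)=u^{-\lambda}(\psi_0+o(1))$ as $u\to0$, with $\psi_0\ne0$.
- For an outgoing orbit, $\psi\cdot\gamma'$ is constant and tends to zero, so $\psi\perp\gamma'$. As $u\to-\infty$, the direction of $\gamma'$ tends to $\pm v$ by (S2). The Hessian at the fold is negative definite on $v^\perp$, so $(|\psi|^2)'\ge c|\psi|^2$ for very negative $u$. Thus $\psi$ also decays exponentially at $-\infty$.

Now replace $\alpha_j$ by $\alpha_j+h$, which gives a field $f_h$ and an orbit $\gamma_h$. In the fold case, the fold moves smoothly by (S1). Differentiating $\nabla F=0$ and pairing with $v$ shows that its time has derivative $\dot r(\varphi_j)$, where

$$\dot r(\varphi)=-\frac{\partial_v\varphi(a)}{\partial_r\partial_vF(a,\bar r)}.$$

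For the selection orbit, put $\dot r=0$ and $\bar r=0$. With all functions evaluated at time $\bar r$, define

$$T(\varphi)=\frac12\int\psi(u)\cdot\big(\nabla\varphi+\dot r(\varphi)\,\nabla\partial_rF\big)(\gamma(u))\,du.$$

The function $\psi$ is integrable, so $T$ is a compactly supported distribution. By construction, $T(\varphi_j)=\int\psi\cdot\partial_hf_h|_{h=0}\,du$.

*Claim A: $T\ne0$.* Let $\chi$ be a test function and let $\eta\to0$.

For an outgoing orbit, take $\varphi=\eta\,\chi((\theta-\gamma(0))/\eta)$. The orbit is injective and its endpoints differ from $\gamma(0)$, so

$$\frac{2T(\varphi)}\eta\to\int_{\mathbb R}\psi(0)\cdot\nabla\chi\big(u\gamma'(0)\big)\,du.$$

If this vanished for all $\chi$, length measure on the line $\mathbb R\gamma'(0)$ would be invariant under translations along $\psi(0)$. That is impossible, since $0\ne\psi(0)\perp\gamma'(0)$.

For the selection orbit, take $\varphi=\eta\,\chi(\theta/\eta)$. Near $u=0$ we have $\gamma(u)=ug+o(u)$, with $g=\nabla F(0,0)/(2-2\lambda)\ne0$. If $\lambda=0$, then $F$ increases strictly along the orbit, so it never returns to $0$. If $\lambda>0$, each return has velocity $\frac12\nabla F(0,0)\ne0$, and $\zeta\ne0$. So there are finitely many returns, and together they contribute $O(\eta)=o(\eta^{1-\lambda})$. In both cases,

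$$\frac{2T(\varphi)}{\eta^{1-\lambda}}\to\int_0^\infty\psi_0\cdot\nabla\chi(ug)\,u^{-\lambda}\,du.$$

This cannot vanish for all $\chi$, because no half-line is invariant under all translations along $\psi_0$. This proves Claim A.

*Claim B: $\gamma_h$ can be parametrized so that $V=\partial_h\gamma_h|_{h=0}$ exists and $\psi\cdot V\to0$ at the initial end.*

For the selection orbit, differentiating the equation for $Y$ in B.1 gives $V=O(u)$.

For an outgoing orbit, let $K(\cdot,h)$ parametrize the center manifolds in (S2). Put $\gamma_h(0)=K(\ell_0,h)$, with $\ell_0$ fixed near the fold on its outgoing side. For $u\le0$, we then have $\gamma_h(u)=K(\ell_h(u),h)$, so

$$V=\partial_\ell K\,\partial_h\ell_h+\partial_hK.$$

The first term is parallel to $\gamma'$ and hence orthogonal to $\psi$. The second is bounded, while $\psi\to0$. This proves Claim B.

Call a closed ball $N$ around $\zeta$ *small* if some invertible symmetric matrix $A$ satisfies $\|\frac12\nabla^2F(\cdot,\bar r)-A\|<1/(8\|A^{-1}\|)$ on $N$.

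*Claim C: suppose $0\ne h_n\to0$, and all the $\gamma_{h_n}$ stay in a small ball $N$ after a common time $u_1$. Then $T(\varphi_j)=0$.*

Put $h=h_n$ and $e=\gamma_h-\gamma$. After enlarging $u_1$, we have on $[u_1,\infty)$

$$e'=Ae+R,\qquad|R|\le\frac{|e|}{4\|A^{-1}\|}+C|h|.$$

The function $e$ is bounded. Solving forward on the negative eigenspace of $A$, and backward from infinity on the positive one, gives

$$\sup|e|\le|e(u_1)|+2\|A^{-1}\|\sup|R|.$$

Hence $\sup|e|=O(|h|)$, and therefore $(\psi\cdot e)'=h\,\psi\cdot\partial_hf+O(h^2|\psi|)$. Integrating over $[u_1,\infty)$, dividing by $h$, and letting $n\to\infty$ yields

$$\psi(u_1)\cdot V(u_1)+\int_{u_1}^\infty\psi\cdot\partial_hf\,du=0.$$

Since $(\psi\cdot V)'=\psi\cdot\partial_hf$, Claim B shows that the left side equals $T(\varphi_j)$. This proves Claim C.

Let $\mathcal A_j$ be the set of $\alpha\in\Omega_1$ that admit a bad orbit and a $\psi$ as above with $T(\varphi_j)\ne0$. It is a projection of a Borel set, so it is Lebesgue measurable. By Claim A and Step 1, every $\alpha\in\Omega_1$ with a bad orbit lies in some $\mathcal A_j$. By Fubini's theorem, it suffices to show that each line in the $j$th coordinate direction meets $\mathcal A_j$ in a countable set.

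Suppose some line meets it in an uncountable set. For each of these points, choose such an orbit, together with a small ball $N$ and its matrix $A$. We take $N$ and $A$ rational, with $\zeta$ in the interior of $N$. Uncountably many points share $N$, $A$, and the type of orbit.

If these are selection orbits, uncountably many also share an integer time after which they stay in $N$. One of the corresponding values of $\alpha_j$ is a limit of the others, which contradicts Claim C.

If they are outgoing orbits, record the fold $(a,\bar r)$ and a point $c$ of the orbit after which it stays in $N$. One tuple $(\alpha_j,a,\bar r,c)$ is a limit of others, say $(\alpha_j+h_n,a_n,\bar r_n,c_n)$. By (S1) and (S2), their orbits are the $\gamma_{h_n}$ for large $n$. Write $c=\gamma(u_0)$. Since $F(\gamma(u_0+1))>F(c)$ and $F$ increases along frozen orbits, $c_n$ precedes $\gamma_{h_n}(u_0+1)$ for large $n$. This again contradicts Claim C, and (a) follows.

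**Step 5: boundedness.** By the choice of $\sigma$, the ratio $\mathcal N(x;z_j,\sigma^2I_d)/q(x)$ tends to zero at infinity, uniformly in $j$. Hence $(p_\alpha,q)$ satisfies (T). The normalized $F$ is nonnegative on the selection orbit and increases along outgoing orbits. Along a branch, (6) gives

$$\frac d{dr}F(m(r),r)=-\frac12\Delta F(m(r),r)>0.\tag{10}$$

The path therefore lies in $\{F\ge0\}$, which is compact by Lemma B.1(c). This proves (b).

**Step 6: openness.** By (7), convergence of the mixing measures gives $F_n\to F$ locally with all derivatives. Suppose $F$ is regular. Each of the finitely many peaks at which a branch starts has a trapping ball that also works for $F_n$. The selection orbit of $F_n$ enters the first such ball at a fixed large time, so it converges to the perturbed peak. Branches and folds persist by the implicit function theorem and (S1).

The outgoing orbit of a perturbed fold leaves a fixed small ball around $a$. Any limit of its first exit points has a backward frozen orbit inside that ball, so it lies on the outgoing orbit of $a$. The perturbed orbit therefore reaches the next trapping ball. Induction over the jumps proves (c). ∎

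### B.3 Proof of Theorem 3.4

**Proof Sketch.** On bounded windows of fast time, the sampler follows the frozen flow. This keeps it near a branch and forces it onto the outgoing orbit at a fold. The rates come from integrating the Hessian along the resulting path.

Let $w_n\to\infty$. Write $\theta_n(u)$ for the sampler in fast time and $r_n(u)$ for the corresponding time. For the SDE, fix the Brownian path.

**Lemma B.2.** *Suppose $u_n\to\infty$, $r_n(u_n)\to r$, and $\theta_n(u_n)\to c$. Then $\theta_n(u_n+\cdot)$ converges to the frozen orbit through $c$ at time $r$. The convergence is uniform on bounded intervals, forward and backward, wherever $\theta_n(u_n+\cdot)$ is defined.*

*Proof.* On a bounded window around $u_n$, the increment of $r_n$ tends to zero by uniform continuity of $S^{-1}$. So does the increment of $\log r_n$. When $r=0$, this follows from (A2) and $u_n\to\infty$. Hence all terms of (1) and (2) other than $\frac12\nabla F\,du$ contribute $o(1)$ while $\theta_n$ is bounded. Gronwall's inequality completes the proof. ∎

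**Lemma B.3 (Tracking).** *Suppose $u_n\to\infty$, $r_n(u_n)\to r'$, and $\theta_n(u_n)$ converges to a peak at time $r'$. If this peak has a regular continuation $m$, then the $\theta_n$ are uniformly bounded after $u_n$, and they converge to $m(r)$ at each time $r>r'$ that is not a jump time. If the continuation is unbounded, then $\sup|\theta_n|\to\infty$.*

*Proof.* We may pass to subsequences freely.

*Branches.* Let the branch be defined on $[r',r'']$. It extends slightly beyond both ends. For small $\eta$, we have $(\theta-m(r))\cdot\nabla F(\theta,r)<0$ whenever $|\theta-m(r)|=\eta$ and $r\in[r',r'']$.

Suppose $|\theta_n-m(r_n)|$ first reaches $\eta$ at a fast time $u_n'>u_n$ with $r_n(u_n')\le r''$. The point $m(r')$ is an equilibrium of the frozen flow, so Lemma B.2 gives $u_n'-u_n\to\infty$. Applying the lemma at $u_n'$ gives a frozen orbit that lies within distance $\eta$ of some $m(r)$ at all negative times, and at distance $\eta$ at time zero. But the distance is strictly decreasing at time zero, which is a contradiction. So $\theta_n$ follows the branch uniformly up to time $r''$.

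*Folds.* Let the branch end at the fold $(a,\bar r)$. A diagonal argument gives fast times $\tilde u_n$ up to which $\theta_n$ follows the branch, with $r_n(\tilde u_n)\to\bar r$ and $\theta_n(\tilde u_n)\to a$. The branch arrives from earlier times. So by (S1), there is a closed ball $B$ around $a$ that contains no other critical point at time $\bar r$, and none at slightly later times.

Suppose $\theta_n$ stayed in $B$ until time $\bar r+2\eta$, for some small $\eta>0$. Lemma B.2 at time $\bar r+\eta$ would give a frozen orbit that stays in $B$ forever. It would accumulate at a critical point in $B$, which is impossible. Hence $\theta_n$ first leaves $B$ at a fast time $u_n'$ with $r_n(u_n')\to\bar r$.

As before, $u_n'-\tilde u_n\to\infty$. Any limit $c\in\partial B$ of the exit points therefore has its backward frozen orbit in $B$. That backward orbit tends to $a$, so $c$ lies on the outgoing orbit. By Lemma B.2 and a diagonal argument, $\theta_n$ follows this orbit while $r_n\to\bar r$. If the orbit converges to a peak, the hypothesis of the lemma holds again at that peak.

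Induction over the jumps proves the first assertion. It also shows that every point of the continuation is a limit of points of the $\theta_n$, which proves the second. ∎

*Proof of Theorem 3.4.* (a) A fixed seed corresponds to $\xi=0$ in Proposition 3.2(a). If $\vartheta_0$ is unbounded, then $\sup|\theta_n|\to\infty$. If $\vartheta_0\to m(0)$, choose $u_n\to\infty$ so slowly that $\theta_n-\vartheta_0\to0$ uniformly on $[0,u_n]$ and $r_n(u_n)\to0$. Then apply Lemma B.3.

(b) Take any seeds with $|Z_n|^2\le2\mathcal I'n_{w_n}$. Along a subsequence, $Z_n/\sqrt{n_{w_n}}\to\xi\in\mathcal B_{m(0)}$. The argument for (a) applies with $\vartheta_\xi$ in place of $\vartheta_0$. So the trajectories are uniformly bounded and converge to $m(r)$ for all but finitely many $r$, including $r=1$.

The matrix $J_r=r^{-1/2}\,\partial\theta_r/\partial Z$ solves

$$J_r'=\tfrac12\big(\nabla^2\log P+w\,s\,\nabla^2F\big)J_r,\qquad J_0=I_d.\tag{11}$$

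Therefore

$$\log\|J_1\|\le\frac w2\int_0^1s\operatorname{eig}_{\max}\nabla^2F(\theta_r,r)\,dr+O(1),$$

$$\log\det J_1=\frac w2\int_0^1s\,\Delta F(\theta_r,r)\,dr+O(1).$$

By dominated convergence, the right sides are $-(\kappa-o(1))w$ and $-(\mathcal E+o(1))w$. The sequence of seeds was arbitrary, so these estimates are uniform. Integrating $J_1=DX_w$ along the segment from $0$ to $Z$ gives the distance bound. The probability of the remaining seeds is a chi-squared tail.

(c) The map $X_w$ is a diffeomorphism, and $\rho_w(X_w)=\mathcal N(Z;0,I_d)/\det J_1$. This gives the first claim. In (G), the Hessians in (11) are bounded, so $|\log\det J_1|\le Cw$ for all seeds when $w\ge1$. Dominated convergence then gives the entropy. Identity (5) follows from (10). ∎

### B.4 Proof of Theorem 3.5

**Proof Sketch.** Seeds of size $\sqrt{n_w}$ can reach a second peak. If there is no second critical point, even exponentially large seeds are drawn to the first.

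*Proof.* (a) The upper bound follows from Theorem 3.4(b). For the lower bound, let $m'$ be the given peak, and choose a closed ball $D\subset\mathcal B_{m'}$. By Proposition 3.2 and Lemma B.3, all seeds in $\sqrt{n_w}\,D$ give outputs in $U$ when $w$ is large. These seeds have probability at least $e^{-Cn_w}$.

(b) By (8), all critical points lie in a fixed ball. By compactness and the implicit function theorem, there is $r_0>0$, before any jump, such that $m(r_0)$ is the only critical point at time $r_0$. Frozen orbits are forward bounded by (8), so at time $r_0$ they all converge to $m(r_0)$.

Put $Y=\theta/\sqrt r$ and $\Lambda(r)=\int_0^r\frac{\delta\,\omega(r')}{2(1-\delta r')}\,dr'$. Equations (1) and (8) give $Y'=-\Lambda'\big(Y-M/(\delta\sqrt r)\big)$. Hence

$$|Y(r_0)|\le e^{-\Lambda(r_0)}|Z|+C\int_0^{r_0}\Lambda'(r)\,e^{\Lambda(r)-\Lambda(r_0)}\,r^{-1/2}\,dr.$$

For some $c>0$, we have $\Lambda(r_0)-\Lambda(r_0/2)\ge cw$. Splitting the integral at $r_0/2$ bounds it by $\sqrt{2/r_0}+O(we^{-cw})$. So $\theta_{r_0}$ is bounded uniformly over $|Z|\le e^{cw}$. Lemmas B.2 and B.3, applied from time $r_0$, give $X_w\to x^\star$ uniformly over these seeds. A Gaussian tail bound now gives the upper estimate.

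By (11), the map $X_w$ and its inverse are $e^{Cw}$-Lipschitz. Also $X_w(0)$ is bounded. So $X_w^{-1}(U)$ contains a ball of radius $e^{-C'w}$ within distance $e^{C'w}$ of the origin. This gives the lower estimate. ∎

### B.5 Proofs for Section 4

*Proof of Corollary 4.1.* Write $\mu_1=\bar\mu-ae$ and $\mu_2=\bar\mu+ae$, with $a>0$, $|e|=1$, and $\bar\mu\perp e$. Put $z=\theta\cdot e$. By (8), the dynamics orthogonal to $e$ are linear and decouple from $z$, and the Hessian is negative definite in those directions. Along $e$, the gradient is $f_r(z)/(1-\delta r)$, where

$$f_r(z)=a\tanh\Big(b+\frac{az}{1-\delta r}\Big)-\delta z.$$

On $z\ge0$, the function $f_r$ is concave and $f_r(0)>0$. So it has exactly one positive zero, and this zero is a peak for every $r$. The selection orbit is bounded and stays in $z>0$, so it converges to this peak. Hence the pair is regular and $x^\star\cdot e>0$.

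With $x=b+az$, we have $f_0=(\delta/a)(k\tanh x-x+b)$. For $k\le1$, the function $k\tanh x-x$ is strictly decreasing. For $k>1$, its only local minimum is at $x=-\operatorname{arcosh}\sqrt k$, with value $-b_c$.

If $b>b_c$, then $f_0$ has a single zero, and Theorem 3.5(b) applies.

If $b<b_c$, then $f_0(z_-)<0$ for some $z_-<0$, and $f_r(z_-)\le f_0(z_-)$ for all $r$. The signs of $f_r$ at $-\infty$, $z_-$, $0$ and $+\infty$ therefore alternate. Since $f_r''$ has a single simple zero, $f_r$ has exactly three zeros, all simple. The leftmost forms a branch of peaks in $z<0$, and Theorem 3.5(a) applies. ∎

*Proof of Proposition 4.2.* By symmetry, $\vartheta_0\cdot\mu_i$ is the same for all $i\ge1$. Put $D=\vartheta_0\cdot(\mu_0-\mu_1)$. In (8) at $r=0$, the weight of $\mu_0$ is $\rho=\pi_0e^D/(\pi_0e^D+1-\pi_0)$, and

$$D'=\frac{\lambda D}u+\frac12\Big(L^2\rho-(1-\rho)\frac{A^2L^2}N-\delta D\Big).$$

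Let $c=\pi_0-A^2/N>0$. The function $D$ is positive for small $u$, and $D'\ge(cL^2-\delta D)/2$ whenever $D\ge0$. Hence $\liminf D\ge cL^2/\delta$. For large $u$, this gives

$$\nabla F(\vartheta_0,0)=\mu_0-\delta\vartheta_0+O(e^{-c'L^2}).$$

So the orbit eventually stays in the unit ball around $\mu_0/\delta$.

On this ball, for every $r$, the log-odds of component $0$ against any other component are at least $L^2/\delta-L^2/2-O(L)$. Thus $F(\cdot,r)$ is exponentially close in $C^2$ to a uniformly concave quadratic maximized at $\mu_0/\delta$. The ball therefore contains exactly one critical point for each $r$, and it is a peak. This proves regularity and locates $x^\star$.

Formula (7) gives the value of $F(x^\star,1)$. For the last claim, apply

$$F(x,1)\ge\frac{|x|^2}2-\frac{|x-\mu_i|^2}{2\sigma^2}-O(1)$$

to samples from the components $i\ge1$. ∎

*Proof of Proposition 4.3.* Let $\ell=\log\big(\pi P/((1-\pi)\tilde P)\big)$ be the log-odds of the class, where $\tilde P$ is defined from $\tilde p$. Then

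$$F=-\log\pi-\log(1+e^{-\ell}),\qquad\nabla F=\frac{\nabla\ell}{1+e^\ell}.$$

By (7), $\nabla\ell$ is a difference of weighted averages of the means of the two classes. Separation gives $0<g_0\le|\nabla\ell|\le C$. Since the mixtures are finite, $\partial_r\ell$ and $\theta\cdot\nabla\ell-\ell$ are bounded.

In fast time $u\le w$, the sampler satisfies $\theta'=\theta/(2u)+\frac12\nabla F+O(1/w)$. Hence, along both the sampler and the selection orbit,

$$\ell'\ge\frac{\ell-C_1}{2u}+\frac{g_0^2}{2(1+e^\ell)}.$$

On the selection orbit $F\ge0$, so $\ell$ is bounded below. If $\ell\le C_1+2$ held forever, then $\ell'$ would eventually exceed a positive constant, which is impossible. So $\ell>C_1+2$ at some time $u_0$. By Proposition 3.2(a), the sampler has $\ell>C_1+1$ at time $u_0$ when $w$ is large.

The ratio $(\ell-C_1)/\sqrt u$ is nondecreasing. For $u\ge u_0$, both curves therefore satisfy

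$$\ell\ge C_1+\sqrt{u/u_0},\qquad|\nabla F|\le Ce^{-\sqrt{u/u_0}}.$$

Integrating the equation for $\theta/\sqrt u$ and using dominated convergence gives

$$\frac{X_w}{\sqrt w}=\frac12\int_0^w\frac{\nabla F}{\sqrt u}\,du+O(w^{-1/2})\ \longrightarrow\ c:=\lim_{u\to\infty}\frac{\vartheta_0(u)}{\sqrt u}.$$

Finally, $c\ne0$, because $\ell$ is Lipschitz in $\theta$ and grows at least like $\sqrt u$ along $\vartheta_0$. ∎

*Proof of Corollary 4.4.* Run the proof of Theorem 3.3 with $r_0$ and $r_1$ added to the prescribed times in Step 2. By Lemma B.1(c), all superlevel sets of $F$ are compact. Step 4 covers the outgoing orbit of every fold. Hence, almost surely, every peak at time $r_0$ has a regular continuation, and none of them jumps at time $r_1$.

The point $\theta_{r_0}$ has a positive density that does not depend on $w$. Its frozen orbit is bounded, so it converges to a nondegenerate critical point. The critical points that are not peaks are countable, and their stable manifolds have measure zero. Thus the limit is almost surely a peak.

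Start fast time at $r_0$. Since $r_0>0$, Lemma B.2 holds without the requirement $u_n\to\infty$. Together with Lemma B.3, it shows that $\theta_{r_1}$ converges to the value at $r_1$ of that peak's continuation. The unguided flow from $r_1$ to $1$ is a continuous map that does not depend on $w$, which completes the proof. ∎
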